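# Convergence of Stratified Stochastic Gradient Descent from a Single Distance Inequality

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorem for stratified stochastic gradient descent (SSGD), due to Gemulla, Haas, Nijkamp, and Sismanis. The original argument invokes the general theory of projected stochastic approximation, which controls the corrections made by the projection and then identifies their limit. Our proof never introduces these corrections. One inequality, for the squared distance from the iterate to an arbitrary feasible point, yields compactness of the paths, Lipschitz continuity of their limits, and the projected differential equation. The proof covers every compact convex constraint set and needs neither Lipschitz gradients nor uniqueness of solutions. We also prove the accompanying criterion for regenerative stratum selection.

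## 1. Introduction

Gemulla et al. [9] distribute matrix factorization by running stochastic gradient descent on one part of the data, or "stratum," at a time. Each step is therefore biased. Their main theorem [9, Th. 1] states that the iterates nevertheless approach the limit set of the projected gradient flow of the full loss, provided that the biases average out. A companion result [9, Th. 2] verifies this proviso for regenerative schedules.

The main theorem is deduced in [9] from Theorem 6.1.1 of Kushner and Yin [11], together with two further results of that book on "asymptotic rates of change." The work thus lies in the cited theory, and its delicate part is the projection.

Our idea is to follow the squared distances $|\theta_n-v|^2$ from the iterates to *all* feasible points $v$ at once. Projection can only decrease these distances, so it disappears in the first line. The noise enters through three convergent series that do not involve $v$, so we may choose $v$ after seeing the sample path. Taking $v$ to be an earlier iterate gives equicontinuity. Holding $v$ fixed and passing to the limit gives the differential equation.

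The paper provides:

1. A four-step proof of the convergence theorem. It uses only the convergence of $L^2$-bounded martingales, the Arzelà–Ascoli argument, and the almost-everywhere differentiability of Lipschitz functions.
2. Short deductions of chain recurrence and, under a Sard condition, of convergence to stationary points.
3. A direct proof of the regenerative criterion, including the strong law that it requires.

Sec. 2 reviews earlier proofs, and Sec. 3 states the theorem. The entire proof is in Sec. 4.1; Secs. 4.2 and 4.3 treat items 2 and 3. Sec. 5 concludes. Appendix A gives two counterexamples that justify our reading of the original statement. They are not used in any proof.

## 2. Example and Prior Work

Suppose that a ratings matrix is cut into $2\times2$ blocks. The two diagonal blocks involve disjoint sets of factors and can be processed in parallel, as can the two off-diagonal blocks. Let $L_1$ and $L_2$ be twice the losses on these two pairs, so that the total loss is $L=\frac12L_1+\frac12L_2$. SSGD takes noisy gradient steps on $L_1$ for a while, then on $L_2$, and clips the factors to a box after each step. A convergence proof must handle the noise, the switching, and the clipping. Unlike the first two effects, clipping does not average to zero.

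**Proofs that track the projection.** Kushner and Yin [11] sum the corrections into a "reflection" process. They argue that this process is equicontinuous, that its limits are Lipschitz, and that their derivatives lie in the appropriate normal cones. Nguyen and Yin [14] follow this plan for discontinuous dynamics.

The closest work to ours is by Borowski and Miasojedow [5]. They point out a gap in the equicontinuity step of the basic result [11, Th. 5.2.1] and repair it for boxes by analyzing successive boundary hits in each coordinate. They then bound the limiting reflection and identify it using semicontinuity of normal cones. Their noise hypothesis is pathwise, and they leave general convex sets open. We exploit the martingale hypothesis of [9], which lets us omit all three arguments about the reflection and treat any compact convex set.

**Other approaches.** Majewski et al. [12] and Davis et al. [8] analyze projected methods through limit theorems for differential inclusions, in the tradition of [3]. Alacaoglu and Lyu [1] use Moreau envelopes to handle dependent data, under regularity and mixing hypotheses that are not available here.

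**Borrowed ideas.** Our one-step inequality is the standard starting point for *convex* stochastic optimization, where $v$ is a minimizer; see, e.g., [13]. Characterizing solutions by integrated distance inequalities goes back to Bénilan [4] and Brezis [6]. Averaging by partial summation and working on a countable dense set are standard in stochastic approximation [11, 15]. Our contribution is to combine these devices so that the same inequality both produces the limit paths and identifies them.

## 3. Stratified SGD

### 3.1. Algorithm and Conditions

Let $L=\sum_{s=1}^q w_sL_s$, with positive weights summing to 1. Write $L'$ and $L_s'$ for the gradients, and $\Pi_H$ for Euclidean projection onto a set $H\subset\mathbb R^d$. Given $\theta_0\in H$ and a possibly random stratum sequence $\{\gamma_n\}$, SSGD computes

$$\theta_{n+1}=\Pi_H[\theta_n-\epsilon_nY_n],$$

where $\{\epsilon_n\}$ is a sequence of positive numbers and $Y_n$ estimates $L'_{\gamma_n}(\theta_n)$. We number the hypotheses as in [9].

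**Condition 1.** *$\epsilon_n\to0$ and $\sum\epsilon_n=\infty$.*

**Condition 2.** *$\sum\epsilon_n^2<\infty$.*

**Condition 3.** *$H$ is compact and convex.*

This includes the hyperrectangles $\prod_i[a_i,b_i]$ of [9, 11]. Unbounded sets and random step sizes are discussed after the proof.

**Condition 4.** *The gradients $L_1',\dots,L_q'$ are continuous on $H$.*

The wording in [9] mentions only $L'$. Continuity must be understood to apply to each stratum, since the theorem is otherwise false (Appendix A.1).

**Condition 5.** *$\sup_n\mathrm E|Y_n|^2<\infty$.*

**Condition 6.** *$\mathrm E[Y_n\mid\mathscr F_n]=L'_{\gamma_n}(\theta_n)$, where $\{\mathscr F_n\}$ is a filtration to which $\{(\theta_n,\gamma_n)\}$ is adapted.*

Without loss of generality, $Y_n$ is $\mathscr F_{n+1}$-measurable.[^1]

**Condition 7.** *$\epsilon_n-\epsilon_{n+1}=O(\epsilon_n^2)$, and for each $\theta\in H$ we have $\epsilon_nS_n(\theta)\to0$ almost surely, where*

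$$S_n(\theta)=\sum_{i=0}^{n-1}\big[L'_{\gamma_i}(\theta)-L'(\theta)\big].$$

[^1]: For $\theta_{n+1}\in H$, the update rule is equivalent to $\langle\theta_n-\epsilon_nY_n-\theta_{n+1},\,v-\theta_{n+1}\rangle\le0$ for all $v$ in a countable dense subset of $H$. These inequalities are affine in $Y_n$ with bounded $\mathscr F_{n+1}$-measurable coefficients. They therefore survive the replacement of $Y_n$ by $\mathrm E[Y_n\mid\mathscr F_{n+1}]$, as do Conditions 5 and 6.

### 3.2. The Convergence Theorem

The tangent cone $\mathcal T(p)$ at $p\in H$ is the closure of $\{c(v-p):c\ge0,\ v\in H\}$. A *solution* of the projected ODE is a locally absolutely continuous path $x$ in $H$ such that, at almost every time,

$$\dot x=-L'(x)+z,\tag{1}$$

where $z$ is the *minimum force*: the shortest vector for which the right side lies in $\mathcal T(x)$. The set of limit points of (1), taken over all initial conditions, is

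$$\Lambda=\bigcap_{t\ge0}\overline{\{x(u):u\ge t,\ x\text{ is a solution on }[0,\infty)\}}.$$

The initial condition varies inside the closure. If one keeps only the limit points of individual trajectories, the theorem fails under Conditions 1–7 (Appendix A.2). Sec. 4.2 recovers that version for smooth losses on boxes.

Set $t_n=\sum_{i<n}\epsilon_i$, and let $\bar\theta(t)=\theta_n$ and $\bar\gamma(t)=\gamma_n$ for $t\in[t_n,t_{n+1})$. Denote by $A$ the random set of accumulation points of $\{\theta_n\}$.

**Theorem 1.** *Under Conditions 1–7, the following hold with probability 1.*

*(a) Every sequence $T_j\to\infty$ has a subsequence along which $\bar\theta(T_j+\cdot)$ converges, uniformly on bounded intervals, to a solution $x:\mathbb R\to A$ of (1).*

*(b) $\operatorname{dist}(\theta_n,\Lambda)\to0$.*

Part (b) is Theorem 1 of [9].

## 4. Convergence Analysis

### 4.1. Proof of Theorem 1

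Let $B=\max_{s}\max_H|L_s'|$ and $C=2B\operatorname{diam}H$. For $\theta,v\in H$, put

$$\varphi_s(\theta,v)=2\langle L_s'(\theta),v-\theta\rangle.$$

These $q$ functions are uniformly continuous, and $|\varphi_s|\le C$.

**Step 1: The distance inequality.** Let $M_n=Y_n-L'_{\gamma_n}(\theta_n)$. For every $v\in H$, convexity of $H$ gives $|\theta_{n+1}-v|\le|\theta_n-\epsilon_nY_n-v|$. Squaring,

$$|\theta_{n+1}-v|^2-|\theta_n-v|^2\le\epsilon_n\varphi_{\gamma_n}(\theta_n,v)+2\epsilon_n\langle M_n,v-\theta_n\rangle+\epsilon_n^2|Y_n|^2.\tag{2}$$

The three series

$$\sum\epsilon_nM_n,\qquad\sum\epsilon_n\langle M_n,\theta_n\rangle,\qquad\sum\epsilon_n^2|Y_n|^2$$

converge almost surely. Indeed, by Conditions 2–6, the first two are $L^2$-bounded martingales and the third has finite mean. Fix a sample path on which they converge and on which Condition 7 holds at every point of a countable dense set $D\subset H$. The rest of the proof is deterministic.

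Given $t\le t'$, with $t\in[t_n,t_{n+1})$ and $t'\in[t_m,t_{m+1})$, sum (2) over the steps $n,\dots,m-1$. We obtain

$$|\bar\theta(t')-v|^2-|\bar\theta(t)-v|^2\le\int_t^{t'}\varphi_{\bar\gamma(u)}\big(\bar\theta(u),v\big)\,du+\delta(t),\tag{3}$$

where $\delta(t)$ *depends on neither $t'$ nor $v$* and tends to 0 as $t\to\infty$. This follows from the Cauchy criterion for the three series and the boundedness of $H$; moving the limits of integration from $t_n,t_m$ to $t,t'$ costs at most $C(\epsilon_n+\epsilon_m)$.

**Step 2: Compactness.** Choose $v=\bar\theta(t)$ in (3):

$$|\bar\theta(t')-\bar\theta(t)|^2\le C(t'-t)+\delta(t).\tag{4}$$

Given $T_j\to\infty$, pass to a subsequence along which $\bar\theta(T_j+u)$ converges for every rational $u$. As in the Arzelà–Ascoli theorem, (4) upgrades this to uniform convergence on bounded intervals to a continuous path $x$ on $\mathbb R$. Every value of $x$ belongs to $A$.

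**Step 3: Averaging.** Fix $a<b$ and $v\in H$. For $p\in D$ and $S_n=S_n(p)$,

$$\epsilon_n\big[L'_{\gamma_n}(p)-L'(p)\big]=\big(\epsilon_{n+1}S_{n+1}-\epsilon_nS_n\big)+(\epsilon_n-\epsilon_{n+1})S_{n+1}.$$

The last term is $o(\epsilon_n)$, by Condition 7 and $|S_{n+1}|\le|S_n|+2B$. Sum over the steps contained in $[T_j+a,T_j+b]$. The first term on the right telescopes to $o(1)$, and the second sums to $o(1)$. The partial steps at the two ends have vanishing length. Hence $\int_a^bL'_{\bar\gamma(T_j+u)}(p)\,du\to(b-a)L'(p)$.

Since the interval was arbitrary,

$$\int_a^b\varphi_{\bar\gamma(T_j+u)}\big(y(u),v\big)\,du\longrightarrow2\int_a^b\big\langle L'(y(u)),v-y(u)\big\rangle\,du$$

for every step function $y$ with values in $D$. Such functions approximate $x$ uniformly on $[a,b]$, so uniform continuity of the $\varphi_s$ extends the limit to $y=x$. It also allows us to replace $x(u)$ on the left by $\bar\theta(T_j+u)$. Passing to the limit in (3) now gives, for all $a<b$ and $v\in H$,

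$$|x(b)-v|^2-|x(a)-v|^2\le2\int_a^b\big\langle L'(x(u)),v-x(u)\big\rangle\,du.\tag{5}$$

**Step 4: The ODE.** Let $r=\max_{a\le u\le b}|x(u)-x(a)|$. Apply (5) with $v=x(a)$, from $a$ to a time at which this maximum is attained. We get $r^2\le2Br(b-a)$, so $x$ is $2B$-Lipschitz.

At a time $a$ where $x$ is differentiable, put $z=\dot x+L'(x)$. Dividing (5) by $b-a$ and letting $b\downarrow a$ gives

$$\langle z,v-x\rangle\ge0\qquad\text{for all }v\in H.\tag{6}$$

Thus $\langle z,h\rangle\ge0$ for all $h\in\mathcal T(x)$. Forward and backward difference quotients show that $\pm\dot x\in\mathcal T(x)$, so $\langle z,\dot x\rangle=0$. If $\tilde z$ is any force for which $h=-L'(x)+\tilde z$ is in $\mathcal T(x)$, then

$$\langle z,\tilde z-z\rangle=\langle z,h-\dot x\rangle\ge0,$$

and hence $|\tilde z|\ge|z|$. So $z$ is the minimum force, which proves (a).

For (b), let $p=\lim\theta_{n_j}$ be a point of $A$. Part (a) with $T_j=t_{n_j}$ yields a solution on $\mathbb R$ with $x(0)=p$. For every $t\ge0$, the solution $x(\cdot-t)$ is at $p$ at time $t$, so $p\in\Lambda$. Thus $A\subseteq\Lambda$, and $\operatorname{dist}(\theta_n,A)\to0$ by compactness of $H$. ∎

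**Remarks.** If $H$ is closed and convex but unbounded, the iterates can escape, as with $L(\theta)=-\theta$ on $[0,\infty)$. The theorem still holds almost surely on the event that they stay bounded. For each integer $R$, insert the indicator of $|\theta_n|\le R$ into the three series, and run the proof on the event $\sup_n|\theta_n|\le R$ with test points $|v|\le R+1$. Convexity extends (6) to all $v\in H$.

The proof also allows random, $\mathscr F_n$-measurable step sizes if $\sum\epsilon_n^2\,\mathrm E[|Y_n|^2\mid\mathscr F_n]<\infty$ almost surely. To get convergence of the three series, stop before this sum exceeds $R$ and let $R\to\infty$.

### 4.2. Location of the Limit Points

The limit points are further described in [9] as stationary or chain recurrent. We obtain precise statements from Theorem 1(a), by arguments in the manner of [2, 3] and [8, 12].

An *$(\eta,T)$-chain* from $p$ to $p'$ is a nonempty finite list of solution segments, each of duration at least $T$. The first starts within $\eta$ of $p$, each later one starts within $\eta$ of the end of its predecessor, and the last ends within $\eta$ of $p'$. A point is *chain recurrent* if it has such a chain to itself for all $\eta,T>0$. A point $p$ is *stationary* if $\langle L'(p),v-p\rangle\ge0$ for all $v\in H$.

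**Corollary 1.** *Under Conditions 1–7, the following hold with probability 1.*

*(a) For all $p,p'\in A$ and $\eta,T>0$, there is an $(\eta,T)$-chain from $p$ to $p'$ inside $A$. In particular, every point of $A$ is chain recurrent.*

*(b) If the set of values of $L$ at stationary points has empty interior, then every point of $A$ is stationary.*

*Proof.* (a) By Theorem 1(a), for every sufficiently large $t$, some solution in $A$ stays within $\eta/2$ of $\bar\theta(t+\cdot)$ on $[0,2T]$. Choose a large $t$ and $t'\ge t+T$ with $\bar\theta(t)$ and $\bar\theta(t')$ within $\eta/2$ of $p$ and $p'$. Cut $[t,t']$ into pieces with lengths in $[T,2T]$, and take the approximating solution on each piece.

(b) Along the solutions constructed above, $\frac{d}{du}L(x)=\langle z-\dot x,\dot x\rangle=-|\dot x|^2$. Hence, if $a<b$ and $L(x(a))\le L(x(b))$, then $x$ is constant on $[a,b]$, and its value is stationary by (6).

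Suppose that $\liminf L(\theta_n)<c'<c<\limsup L(\theta_n)$. Choose $m_j\to\infty$ with $L(\theta_{m_j})<c'$, and let $n_j$ be the first later index with $L(\theta_{n_j})\ge c$. By (4) and uniform continuity of $L$, there is an $\ell>0$ with $t_{n_j}-t_{m_j}\ge\ell$ for all large $j$. A limit $x$ of $\bar\theta(t_{n_j}+\cdot)$ then satisfies $L(x(-\ell))\le c\le L(x(0))$, so $c$ is a stationary value. This holds for an interval of values $c$, contrary to hypothesis.

Thus $L(\theta_n)$ converges and $L$ is constant on $A$. The solution constructed through any point of $A$ stays in $A$, so that point is stationary. ∎

The hypothesis of (b) holds when $H$ is a box and $L$ is $C^\infty$ near $H$, by Sard's theorem applied on each face. This covers the plain and $L_2$-regularized squared losses used in [9].

### 4.3. Regenerative Stratum Selection

The sequence $\{\gamma_n\}$ is *regenerative* if finite random indices $0=\beta(0)<\beta(1)<\cdots$ split it into independent, identically distributed cycles. Writing $I$ for an indicator, set

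$$\tau_k=\beta(k)-\beta(k-1),\qquad X_k(s)=\sum_{n=\beta(k-1)}^{\beta(k)-1}(I_{\gamma_n=s}-w_s).$$

The next result is Theorem 2 of [9]. It requires only that the stratum gradients exist.

**Theorem 2.** *Let $\alpha\in(1/2,1]$, $\epsilon_n=O(n^{-\alpha})$, and $\epsilon_n-\epsilon_{n+1}=O(\epsilon_n^2)$. If $\{\gamma_n\}$ is regenerative, $\mathrm E[\tau_1^{1/\alpha}]<\infty$, and $\mathrm E[X_1(s)]=0$ for every $s$, then Condition 7 is satisfied.*

*Proof.* We have $S_n(\theta)=\sum_s\Delta_n(s)L_s'(\theta)$, where $\Delta_n(s)=\sum_{i<n}(I_{\gamma_i=s}-w_s)$. Fix $s$ and drop it from the notation. If $\beta(k-1)<n\le\beta(k)$, then $k\le n$, so

$$\frac{|\Delta_n|}{n^\alpha}\le\frac{|X_1+\dots+X_k|}{k^\alpha}+\frac{\tau_k}{k^\alpha}.\tag{7}$$

Since $k\to\infty$ with $n$, it suffices to show that both terms on the right vanish almost surely. We use the classical truncation behind the Marcinkiewicz–Zygmund law [7], which handles both at once. Comparison with an integral gives

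$$\mathrm E\sum_{k\ge1}\min\Big(1,\frac{\tau_k^2}{k^{2\alpha}}\Big)\le\mathrm E\int_0^\infty\min\Big(1,\frac{\tau_1^2}{u^{2\alpha}}\Big)du=\frac{2\alpha}{2\alpha-1}\,\mathrm E[\tau_1^{1/\alpha}]<\infty.\tag{8}$$

Hence $\tau_k/k^\alpha\to0$ almost surely, and $\tilde X_k=X_kI_{\tau_k\le k^\alpha}$ eventually equals $X_k$.

Because $|X_k|\le\tau_k$, (8) also shows that $\sum_k(\tilde X_k-\mathrm E\tilde X_k)/k^\alpha$ is an $L^2$-bounded martingale. It converges almost surely, and Kronecker's lemma gives $\sum_{i\le k}(\tilde X_i-\mathrm E\tilde X_i)=o(k^\alpha)$. Finally, $\mathrm EX_k=0$ implies

$$|\mathrm E\tilde X_k|\le\mathrm E[\tau_1I_{\tau_1>k^\alpha}]\le k^{\alpha-1}\,\mathrm E[\tau_1^{1/\alpha}I_{\tau_1>k^\alpha}]=o(k^{\alpha-1}).$$

The means therefore also sum to $o(k^\alpha)$, and the right side of (7) tends to 0. ∎

## 5. Conclusions

Convergence of SSGD follows from inequality (3), whose error is uniform in the test point. This uniformity replaces the analysis of the reflection process, and the constraint force appears only at the end, as $\dot x+L'(x)$. The proof of Theorem 1 does not use the fact that the $L_s'$ are gradients, so it applies equally to any finite family of continuous vector fields on a compact convex set.

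## A. Counterexamples to Stronger Readings

Both examples are deterministic and use exact stratum gradients.

### A.1. Discontinuous Stratum Gradients

Let $H=[-1,1]$ and $L(\theta)=\theta$, so that $\Lambda=\{-1\}$. The function

$$G(\theta)=\pi^{-1}\theta^2(1-\theta)\sin(\pi/\theta),\qquad G(0)=0,$$

is differentiable with bounded derivative on $H$. Give the strata $L\pm G$ equal weights. At step $n$, use the stratum $L-(-1)^nG$ and the step size $\epsilon_n=1/(n+2)$.

Start at $\theta_0=1$. If $\theta_n=1/(n+1)$, then $G'(\theta_n)=(-1)^n(1-\theta_n)$. The stratum gradient is thus $\theta_n$, and $\theta_{n+1}=1/(n+2)$. Hence $\theta_n\to0\notin\Lambda$. Yet $L'$ is continuous and $S_n(\theta)$ is bounded, so every hypothesis holds except continuity of the individual $L_s'$.

### A.2. Limit Points of Individual Trajectories

We show that Conditions 1–7 permit an interior accumulation point $p$ with $L'(p)\ne0$, near which no single solution of (1) accumulates. That gradient flows can have nonstationary chain-recurrent points is known; see [10]. We make SSGD follow such a chain.

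**The loss.** Whitney [16] constructed a function $f\in C^1(\mathbb R^2)$ that is nonconstant on an arc $\Gamma$ on which $f'=0$. Passing to a subarc and normalizing, assume that its endpoints $a,b$ satisfy $f(a)=0$ and $f(b)=1$. Define

$$L(u,y)=f(u)\int_0^y\sqrt{\max(1-r^2,0)}\,dr$$

on a box $H\subset\mathbb R^3$ whose interior contains $\Gamma\times[-1,1]$. The path $(b,\cos t)$, $0\le t\le\pi$, solves (1) and passes through $p=(b,0)$, where $|L'(p)|=1$. Its endpoints are also joined by the arc

$$K=(\Gamma\times\{-1,1\})\cup(\{a\}\times[-1,1]),$$

on which $L'=0$.

Let $\xi$ alternately follow this solution and return along a polygon inscribed in $K$. On the $m$th return, let it stay within $1/m$ of $K$ and move at speed $1/m$. Then $\xi$ is 1-Lipschitz, stays a positive distance from $\partial H$, and visits $p$ at arbitrarily large times. Moreover, $\dot\xi+L'(\xi)\to0$ outside the discrete set of corner times.

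**The algorithm.** Set $\kappa=2+\max_H|L'|$. Use eight equally weighted strata $L_\sigma(\theta)=L(\theta)+\kappa\langle\sigma,\theta\rangle$, indexed by $\sigma\in\{-1,1\}^3$. Take $\epsilon_n=1/(n+N)$ and $\theta_0=\xi(0)$. Let $\gamma_n$ be the sign vector of $e_n=\theta_n-\xi(t_n)$, breaking ties arbitrarily. While the projection is inactive,

$$e_{n+1}=e_n-\epsilon_n(\kappa\gamma_n+\rho_n),\qquad\rho_n=L'(\theta_n)+\frac{\xi(t_{n+1})-\xi(t_n)}{\epsilon_n}.$$

Since $|\rho_n|\le\kappa-1$, each coordinate of $e_n$ moves toward zero, possibly overshooting, by an amount between $\epsilon_n$ and $2\kappa\epsilon_n$. Therefore

$$|e_{n+1}|_\infty\le\max\big(|e_n|_\infty-\epsilon_n,\ 2\kappa\epsilon_n\big).$$

For sufficiently large $N\ge4\kappa$, induction shows that $|e_n|_\infty\le4\kappa\epsilon_n$ and that the projection is never active. Consequently $p\in A$ and $\rho_n\to0$. Partial summation gives

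$$S_n(\theta)=\kappa\sum_{i<n}\gamma_i=\sum_{i=1}^ne_i-(n+N)e_n-\sum_{i<n}\rho_i=o(n).$$

Thus Condition 7 holds, and Conditions 1–6 are immediate.

**Individual solutions.** For any solution of (1), minimality of $z$ means that $c=1$ minimizes $|c\dot x+L'(x)|$ over $c\ge0$. Hence $\langle z,\dot x\rangle=0$, so $\frac{d}{dt}L(x)=-|\dot x|^2$ and $\int_0^\infty|\dot x|^2\,dt<\infty$. In a small ball about $p$, however, the speed lies between $1/2$ and $2$. A solution that visited the concentric ball of half the radius at arbitrarily large times would spend infinite time in the larger ball, a contradiction. Thus $p$ lies at positive distance from all limit points of individual solutions.
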